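\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{condition}{Condition}
\newcommand{\eqd}{\overset{d}{=}}

\begin{document}
\title{A single spacing identity of arbitrary order characterizes the exponential law among continuous distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
It is proved that a continuous distribution is exponential if $X_{j:m}-X_{i:m}$ and $X_{j-i:m-i}$ are equidistributed for a single triple $1\le i<j\le m$. No density and no ageing property is assumed. The analogous statement holds for record values, and both follow from a nonlinear version of the Lau--Rao theorem. In contrast, every identity between two spacings $X_{r+k:r+N}-X_{r:r+N}$ with the same $k,N$ and different $r\ge1$ has non-exponential continuous solutions. The results are applied to the consistency of goodness-of-fit tests based on these identities.
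\end{abstract}

{\small\textbf{keywords:} characterization, order statistics, record values, integrated Cauchy functional equation, goodness-of-fit}

\textbf{MSC(2010):} 62E10, 62G30, 62G10

\section{Introduction}

Many goodness-of-fit tests compare two statistics that have the same distribution under the null hypothesis (see \cite{nikitin} for a survey). Cupari\'c, Milo\v sevi\'c and Obradovi\'c \cite{cmo} obtained the limiting null distribution of $L^2$-type tests of this kind, for statistics of any number $m$ of observations and with estimated parameters. Their example for the exponential law is the Puri--Rubin identity $|X_1-X_2|\eqd X_1$. Its version of order $m$ is
\begin{equation}\label{main}
X_{j:m}-X_{i:m}\eqd X_{j-i:m-i},\qquad 1\le i<j\le m,
\end{equation}
where $X_{l:m}$ is the $l$th order statistic of $m$ i.i.d.\ observations. For instance, the range of three exponential observations is distributed as the maximum of two. A test built on \eqref{main} detects all continuous alternatives only if none of them satisfies this identity.

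For adjacent order statistics, $j=i+1$, this is known from the work of Puri and Rubin \cite{pr}, Rossberg \cite{rossberg}, and Lau and Rao \cite{lr}. The problem for $j>i+1$ goes back to Ahsanullah \cite{ahs75}. There the characterization has been obtained under ageing assumptions, such as a monotone hazard rate or the NBU/NWU property (see e.g.\ \cite{ahs84,gg}). Gather \cite{gather} removed these assumptions, for continuous and strictly increasing distribution functions, by requiring \eqref{main} for two different values of $j$. Results of the same two types are available for records and generalized order statistics (see \cite{kg} and the survey \cite{gks}). To our knowledge, it has remained open whether one identity suffices. Identities involving sums of independent terms, as in \cite{mo,admo}, lead to different equations and are not considered here.

We prove that one identity does suffice, for every triple $(i,j,m)$, among all continuous distributions. The proof also covers records, $k$-records and progressively Type-II censored order statistics.

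We then show that the single order statistic on the right of \eqref{main} is essential. If it is replaced by a difference of two order statistics, non-exponential solutions appear arbitrarily close to the exponential law. The same happens for two normalized spacings between consecutive order statistics of one sample, whose equidistribution is a classical characterization under a monotone hazard rate (see \cite{ahs78,gks}).

Let $F$ be a continuous distribution function. Put $H=-\log(1-F)$, with values in $[0,\infty]$, and $Q(t)=\inf\{x:H(x)\ge t\}$ for $t>0$. Then $H(Q(t))=t$, and $Q(t)\le x$ if and only if $t\le H(x)$. Let $E_1,E_2,\ldots$ be independent standard exponential variables. The generalized order statistics with parameters $\gamma_1,\gamma_2,\ldots>0$ (see \cite{kamps}) can be written as
\[
X_{(l)}=Q\Big(\frac{E_1}{\gamma_1}+\cdots+\frac{E_l}{\gamma_l}\Big).
\]
Ordinary order statistics correspond to $\gamma_l=m-l+1$, and the upper record values $R_1=X_1,R_2,\ldots$ to $\gamma_l=1$. With $W=\sum_{l\le i}E_l/\gamma_l$ and $Z=\sum_{i<l\le j}E_l/\gamma_l$, the general form of \eqref{main} is
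\begin{equation}\label{gos}
Q(W+Z)-Q(W)\eqd Q(Z).
\end{equation}
Let $\Psi(z)=P\{Z>z\}$, $\Psi(\infty)=0$, and let $\mu$ be the law of $Q(W)$. Conditioning on $W$ gives
\begin{equation}\label{surv}
P\{Q(W+Z)-Q(W)>x\}=\int\Psi\big(H(x+y)-H(y)\big)\,d\mu(y),\qquad x\ge0,
\end{equation}
so that \eqref{gos} implies
\begin{equation}\label{fe}
\int\Psi\big(H(x+y)-H(y)\big)\,d\mu(y)=\Psi(H(x)),\qquad x\ge0.
\end{equation}

If $j=i+1$, then $\Psi$ is an exponential function and \eqref{fe} is solved by the following result (see \cite{lr} and \cite[Chapter 2]{rs}). A measure is called non-lattice if it is not concentrated on any set $h\mathbb Z$.

\medskip
\noindent\textbf{Lau--Rao theorem.} \emph{Let $\nu$ be a non-lattice $\sigma$-finite measure on $(0,\infty)$. Let $v\ge0$ be locally integrable on $[0,\infty)$ and not zero almost everywhere. If $v(t)=\int v(t+y)\,d\nu(y)$ for almost all $t\ge0$, then $v(t)=Ce^{-\alpha t}$ almost everywhere, where $\int e^{-\alpha y}d\nu(y)=1$.}

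\section{Main results}

We first study \eqref{fe} on its own. Let $H:[0,\infty)\to[0,\infty]$ be continuous and nondecreasing, with $H(0)=0$ and $H(x)\to\infty$ as $x\to\infty$. The assumptions on $\Psi$ and $\mu$ are as follows.

\begin{condition}\label{c1}
$\Psi(z)=\int_z^\infty\psi(u)du$, where $\psi$ is a positive log-concave probability density on $(0,\infty)$. The limit $c=\lim_{z\to\infty}\psi(z)/\Psi(z)$ is finite.
\end{condition}

\begin{condition}\label{c2}
$\mu$ is a non-lattice probability measure on $\{y>0:H(y)<\infty\}$, and there are constants $C,a\ge0$ such that
\[
\int_{\{H\le w\}}e^{cH(y)}d\mu(y)\le C(1+w)^a,\qquad w\ge0.
\]
\end{condition}

Below, $C$ denotes constants that may change from line to line. A log-concave density has a nondecreasing hazard rate $\psi/\Psi$. Hence $c>0$,
\begin{equation}\label{ratio}
e^{-cu}\le\frac{\Psi(z+u)}{\Psi(z)}\le\Psi(u)\le Ce^{-cu/2},\qquad z,u\ge0,
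\end{equation}
and $\Psi(z+u)/\Psi(z)\to e^{-cu}$ as $z\to\infty$, locally uniformly in $u\in\mathbb R$.

\begin{theorem}\label{tfe}
Suppose Conditions \ref{c1} and \ref{c2} hold. If $H$ satisfies \eqref{fe}, then $H(x)=\lambda x$ for some $\lambda>0$.
\end{theorem}

\begin{proof}
The equation becomes linear as $x\to\infty$, and this determines a limiting slope $\lambda$. A maximum principle then shows that the slope of $H$ nowhere exceeds $\lambda$, and the equation defining $\lambda$ forces equality.

Put $S=\Psi\circ H$, $d\nu=e^{cH}d\mu$ and $\Delta_\delta(x)=H(x+\delta)-H(x)$. By \eqref{ratio},
\begin{equation}\label{dom}
\Psi\big(H(x+y)-H(y)\big)\le e^{cH(y)}S(x+y),
\end{equation}
so $S(x)\le\int S(x+y)d\nu(y)$. Fix $h>0$ with $\nu((0,h])\le1/2$. Since $S$ is nonincreasing,
\begin{equation}\label{sub}
S(x)\le2\int_{(h,\infty)}S(x+y)\,d\nu(y).
\end{equation}
Thus $S(x+h)=0$ would imply $S(x)=0$. As $S(0)=1$, the function $S$ is positive and $H$ is finite everywhere.

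\emph{Step 1: a priori bounds.} We show that for some $b\ge0$ and $x_*\ge0$,
\begin{equation}\label{major}
S(x+y)\le2e^{-by}S(x)\quad(x\ge x_*,\ y\ge0),\qquad\int e^{-by}d\nu(y)<\infty.
\end{equation}
If $\nu$ is finite, as it is for ordinary order statistics, take $b=0$. Otherwise choose $L$ with $\nu((0,L])>2$. From \eqref{fe},
\[
\frac{S(x)}{S(x+L)}\ge\int_{(0,L]}\frac{\Psi(H(x+L)-H(y))}{\Psi(H(x+L))}\,d\mu(y)\to\nu((0,L]),\qquad x\to\infty.
\]
So $S(x+L)\le S(x)/2$ for large $x$, which gives the first part of \eqref{major} with $b=L^{-1}\log2$.

For the second part, let $z=H(x+h)$. For $y>h$ we have $H(x+y)\ge\max(z,H(y))$. Split the integral in \eqref{sub} over the sets $\{H\le z+1\}$ and $\{z+l<H\le z+l+1\}$, $l\ge1$. Condition \ref{c2} and \eqref{ratio} give
\[
S(x)\le C\sum_{l\ge0}\Psi(z+l)(2+z+l)^a\le C(1+z)^a\Psi(z)\le C(1+z)^ae^{-c\Delta_h(x)/2}S(x).
\]
Hence $\Delta_h(x)\le C\log(2+H(x+h))$, and therefore $\sqrt{2+H(x+h)}-\sqrt{2+H(x)}\le C$. It follows that $H(x)=O(x^2)$. By Condition \ref{c2}, $\nu((0,y])$ grows at most polynomially, and \eqref{major} is proved.

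Inserting \eqref{major}, applied at $x+h$, into \eqref{sub} gives $S(x)\le CS(x+h)$ for $x\ge x_*$. By \eqref{ratio}, $\Delta_h$ is bounded.

\emph{Step 2: the slope at infinity.} Let $x_l\to\infty$. The functions $t\mapsto H(x_l+t)-H(x_l)$, $t\ge-1$, are nondecreasing and, by Step 1, uniformly bounded on bounded intervals. By Helly's theorem, a subsequence converges pointwise to a finite nondecreasing function $U$ with $U(0)=0$. Write \eqref{fe} at $x_l+t$ and divide by $S(x_l)$. By \eqref{dom} and \eqref{major}, for fixed $t$ the integrand is at most $Ce^{cH(y)-by}$, which is $\mu$-integrable. In the limit we get
\[
\int e^{-cU(t+y)}d\nu(y)=e^{-cU(t)},\qquad t\ge-1.
\]
By the Lau--Rao theorem, $U(t)=\lambda t+\mathrm{const}$ almost everywhere, where $\lambda$ is the unique root of
\begin{equation}\label{root}
\int e^{c(H(y)-\lambda y)}d\mu(y)=1.
\end{equation}
Since $U$ is monotone and $U(0)=0$, we have $U(t)=\lambda t$ for all $t>-1$. The limit does not depend on the sequence, so
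\begin{equation}\label{limit}
\lim_{x\to\infty}\Delta_\delta(x)=\lambda\delta\qquad\text{for every }\delta>0.
\end{equation}

\emph{Step 3: a maximum principle.} For $d\ge0$ the function $u\mapsto\Psi(\Psi^{-1}(u)+d)$ is convex on $(0,1]$. Indeed, its derivative at $u=\Psi(z)$ is $\psi(z+d)/\psi(z)$, which is nonincreasing in $z$ and hence nondecreasing in $u$. (The same property connects log-concavity with the dispersive order, see \cite{lt}.)

Suppose that $\Delta_\delta$ attains its maximum $d$ over $[0,\infty)$ at a point $x_0$, and put $G(y)=H(x_0+y)-H(y)$. Using \eqref{fe} at $x_0+\delta$, Jensen's inequality, and \eqref{fe} at $x_0$, we obtain
\[
\Psi(H(x_0)+d)=\int\Psi\big(G(y)+\Delta_\delta(x_0+y)\big)d\mu(y)\ge\int\Psi(G(y)+d)\,d\mu(y)\ge\Psi(H(x_0)+d).
\]
Equality holds throughout. As $\Psi$ is strictly decreasing and $\Delta_\delta$ is continuous, $\Delta_\delta(x_0+y)=d$ for all $y$ in the support of $\mu$. Fix $y_0>0$ in this support. By induction,
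\begin{equation}\label{prop}
\Delta_\delta(x_0+ly_0)=d,\qquad l=0,1,2,\ldots,
\end{equation}
and \eqref{limit} gives $d=\lambda\delta$. If $\sup\Delta_\delta$ exceeded $\lambda\delta$, it would be attained, by \eqref{limit}. Therefore $\Delta_\delta\le\lambda\delta$ for every $\delta$. This means that $\lambda x-H(x)$ is nondecreasing, and in particular $H(y)\le\lambda y$.

Now \eqref{root} forces $H(y)=\lambda y$ on the support of $\mu$. So $\Delta_{y_0}$ attains its maximum at $0$, and \eqref{prop} gives $H(ly_0)=\lambda ly_0$ for all $l\ge0$. The monotone function $\lambda x-H(x)$ thus vanishes identically. Finally, $\lambda>0$ because $H$ is unbounded.
\end{proof}

The characterization theorem now follows.

\begin{theorem}\label{tchar}
Let $F$ be continuous, $1\le i<j$, and $\min(\gamma_1,\ldots,\gamma_i)\ge\min(\gamma_{i+1},\ldots,\gamma_j)$. Then \eqref{gos} holds if and only if $F(x)=1-e^{-\lambda x}$, $x\ge0$, for some $\lambda>0$. In particular, each of the following characterizes the exponential laws among continuous distributions:
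\begin{itemize}
\item[(a)] $X_{j:m}-X_{i:m}\eqd X_{j-i:m-i}$ for one triple $1\le i<j\le m$;
\item[(b)] $R_j-R_i\eqd R_{j-i}$ for one pair $1\le i<j$.
\end{itemize}
\end{theorem}

\begin{proof}
For an exponential law $Q$ is linear and \eqref{gos} is clear. Conversely, assume \eqref{gos}. Since $Q$ is strictly increasing, $Q(Z)>0$ almost surely, and so $H(0)=0$. The density of $Z$ is a convolution of log-concave densities, and Condition \ref{c1} holds with $c=\min(\gamma_{i+1},\ldots,\gamma_j)$. The measure $\mu$ has no atoms, so it is non-lattice. As $\gamma_1,\ldots,\gamma_i\ge c$, the density of $W$ is at most $Cw^{i-1}e^{-cw}$. Hence
\[
\int_{\{H\le w\}}e^{cH}d\mu=E\big(e^{cW}I\{W\le w\}\big)\le Cw^i,
\]
and Condition \ref{c2} holds. Theorem \ref{tfe} completes the proof.
\end{proof}

The assumption on the parameters holds whenever $\gamma_1\ge\gamma_2\ge\cdots$, which includes $k$-records and progressive Type-II censoring. Continuity cannot be dropped in general: the uniform law on $\{0,1\}$ satisfies \eqref{main} with $i=1$ and $j=m$, for every $m$.

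\subsection{Identities between two spacings}

Fix $1\le k\le N$ and put
\[
D_0=X_{k:N},\qquad D_r=X_{r+k:r+N}-X_{r:r+N},\quad r\ge1.
\]
Under an exponential law all the $D_r$ have the same distribution. By Theorem \ref{tchar}, the identity $D_0\eqd D_r$ has no other continuous solution. The next theorem treats the remaining pairs. Its starting point, a damped oscillation added to the exponential law, is modelled on Rossberg's example \cite{rossberg} of a non-exponential law with an exponentially distributed spacing.

\begin{theorem}\label{ttwo}
Let $1\le k\le N$ and $1\le r<r'$. There are non-exponential distributions on $[0,\infty)$ for which $D_r\eqd D_{r'}$. Their hazard rate can be chosen real analytic and arbitrarily close to $1$, uniformly on $[0,\infty)$.
\end{theorem}

For $k\ge2$, Theorems \ref{tchar} and \ref{ttwo} decide every identity that the exponential law satisfies between $D_r$ and a multiple of another spacing or order statistic. Indeed, under the standard exponential law $D_r$ is a sum of independent exponential variables with rates $N-k+1,\ldots,N$. Two sets of $k\ge2$ consecutive positive integers are proportional only if they coincide.

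\begin{proof}
Here $c=N-k+1$, and $\psi(x)$ is proportional to $e^{-cx}(1-e^{-x})^{k-1}$. Let $p_r$ and $q$ be the densities of $\sum_{l=N+1}^{N+r}E_l/l$ and $\sum_{l=N+r+1}^{N+r'}E_l/l$. With $\partial$ denoting differentiation, put
\[
p=p_r-p_{r'},\qquad\Pi=\prod_{l=N+1}^{N+r}l,\qquad\mathcal D=\prod_{l=N+1}^{N+r}\Big(1-\frac\partial l\Big),\qquad\mathcal D^*=\prod_{l=N+1}^{N+r}\Big(1+\frac\partial l\Big).
\]
The function $p$ and its derivatives are $O(e^{-2y})$, we have $p(y)\sim\Pi y^{r-1}/(r-1)!$ as $y\to0$, and $\mathcal D^*p=-q$. A hat denotes the Laplace transform, and integrals without limits are over $(0,\infty)$.

\emph{Step 1: reduction.} We look for $H(x)=x+\eta(x)-\eta(0)$, where $\eta$ is smooth, has bounded derivatives, tends to $0$ at infinity, and satisfies $\sup|\eta'|<1$. Define
\[
\varphi=e^{-c\eta}-1,\qquad\sigma=p(H)H',\qquad\tau=e^{c\eta}\sigma,\qquad\beta(x)=\frac1{e^x-1}.
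\]
Since $\psi(x+t)/\psi(x)=e^{-ct}\big(1+\beta(x)(1-e^{-t})\big)^{k-1}$, integration in $t$ gives
\[
c\,\frac{\Psi(x)-\Psi(x+u)}{\psi(x)}=1-e^{-cu}+\sum_{j=1}^{k-1}\beta(x)^j\Phi_j(u),
\]
where $\Phi_j$ is entire and has a zero of order $j+1$ at $0$. Take $u=\eta(x+y)-\eta(y)$. By \eqref{surv} and $\int\sigma=0$,
\begin{equation}\label{diff}
\frac c{\psi(x)}\big(P\{D_r>x\}-P\{D_{r'}>x\}\big)=\int(1+\varphi(x+y))\tau(y)dy-\mathcal N(x),
\end{equation}
where
\[
\mathcal N=\sum_{j=1}^{k-1}\beta^jI_j,\qquad I_j(x)=\int\Phi_j\big(\eta(x+y)-\eta(y)\big)\sigma(y)dy.
\]
As $I_j(x)=O(x^{j+1})$, the right side of \eqref{diff} tends to $\int\sigma=0$ when $x\to0$. So it suffices to make that side constant, and hence to solve $\int\varphi(x+y)\tau(y)dy=\mathcal N(x)$. Both sides are bounded, and $\mathcal D$ annihilates no nonzero bounded function. We may therefore apply $\mathcal D$. Since $\tau$ vanishes at $0$ to order $r-1$, integration by parts gives the equivalent equation
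\begin{equation}\label{target}
\mathcal L\varphi=\mathcal D\mathcal N,\qquad\text{where}\quad\mathcal Lg(x)=\kappa g(x)+\int g(x+y)K(y)dy,
\end{equation}
$\kappa=\tau^{(r-1)}(0)/\Pi$ and $K=\mathcal D^*\tau$. Both $\mathcal L$ and $\mathcal N$ depend on $\varphi$.

\emph{Step 2: the set of candidates.} The function $\hat p$ is rational and $\hat p(z)\sim\Pi z^{-r}$, so $\hat p(z)-\hat p(z+1)\sim r\Pi z^{-r-1}$ as $z\to\infty$. Since $p>0$ near $0$, the difference $\int|p(y)|e^{-zy}dy-\hat p(z)$ is exponentially small. Hence we can fix an integer $M\ge1$ and $\delta_0\in(0,1)$ with
\begin{equation}\label{choice}
(1+\delta_0)\int|p(y)|e^{-(2M+1)y}dy<\hat p(2M).
\end{equation}
For a large frequency $T$ put
\[
s=M+\mathrm iT,\qquad\varepsilon=T^{-r-1},\qquad\Omega=\{x\in\mathbb C:\operatorname{Re}x>-1/T,\ |\operatorname{Im}x|<1/T\},
\]
and $w(x)=T^{-1/2}+(1+T|x|)^{-1}$. Let $\mathcal B$ be the space of functions
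\begin{equation}\label{exp}
g(x)=\sum_{l=0}^{M-1}g_le^{-lx}+e^{-Mx}g_M(x),
\end{equation}
with constant coefficients $g_0,\ldots,g_{M-1}$ and a remainder $g_M$ that is bounded and holomorphic in $\Omega$. We use two norms,
\[
\|g\|=\max\Big(\max_{l<M}|g_l|,\ \sup_\Omega|g_M|\Big),\qquad\|g\|_*=\max\Big(T^{1/2}\max_{l<M}|g_l|,\ \sup_\Omega\frac{|g_M|}w\Big).
\]
We have $\|fg\|\le C\|f\|\|g\|$ and $\|e^{-sx}\|\le e$, uniformly in $T\ge1$.

For a constant $B$ to be chosen, let $\mathcal C$ be the set of pairs $(a,\chi)$ such that $a\in\mathbb C$, $|a-1|\le\delta_0$, $\chi$ is real on the real axis, $e^x\chi\in\mathcal B$ and $\|e^x\chi\|_*\le B$. To such a pair we assign
\begin{equation}\label{ansatz}
\varphi(x)=A\Big(\frac{ae^{-sx}}{(-s)^{r+1}}+\frac{\bar ae^{-\bar sx}}{(-\bar s)^{r+1}}+\varepsilon\chi(x)\Big),\qquad A=\frac{c\,\Pi}{\hat p(2M)},
\end{equation}
and $\eta=-c^{-1}\log(1+\varphi)$.

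The estimates below are uniform on $\mathcal C$ and hold for $T\ge T_0(B)$. The constants $C$ depend neither on $B$ nor on $T$. The symbols $O$ and $o$ refer to $T\to\infty$ with $B$ fixed. We write $C(y)$ for a bound that equals $C$ when $y\ge T^{-1/2}$ and is $O(1)$ otherwise, so that $\int C(y)e^{-2y}dy\le C$.

For $x\in\Omega$ and $y\ge T^{-1/2}$ we have $w(x+y)\le2T^{-1/2}$, and so $\|\chi(\cdot+y)\|=O(T^{-1/2})$. The power series of the logarithm and Cauchy's estimates on discs of radius $1/T$ give
\begin{equation}\label{eta}
\|\eta(\cdot+y)\|\le C(y)\varepsilon,\qquad|\eta^{(l)}(y)|\le C(y)\varepsilon T^l,\qquad y\ge0,\quad0\le l\le r+1.
\end{equation}
In particular, $\eta^{(l)}=O(1/T)$ for $l\le r$. In the same way, $\eta^{(r+1)}=-\varphi^{(r+1)}/c+O(\varepsilon)$, and $\varepsilon\chi^{(r+1)}(y)$ is $O(T^{-1/2})$ for $y\ge T^{-1/2}$ and $O(1)$ otherwise.

\emph{Step 3: the operator $\mathcal L$.} Differentiate $\tau=e^{c\eta}p(H)(1+\eta')$ at most $r$ times. Only one term contains $\eta^{(r+1)}$. Hence $\kappa=1+o(1)$ and
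\[
K=\mathcal D^*p+\Pi^{-1}p\,\eta^{(r+1)}+O(T^{-1}e^{-2y}).
\]
Thus $|K(y)|\le C(y)e^{-2y}$, and the same bound holds for $\sigma^{(l)}$, $l\le r$. Inserting \eqref{ansatz},
\begin{equation}\label{kernel}
K(y)=-q(y)-\frac{a\,p(y)e^{-sy}}{\hat p(2M)}-\frac{\bar a\,p(y)e^{-\bar sy}}{\hat p(2M)}+K_1(y),\qquad\int|K_1|=o(1).
\end{equation}
By the Riemann--Lebesgue lemma,
\begin{equation}\label{symbol}
\kappa+\hat K(s)=1-\bar a+o(1),\qquad\kappa+\hat K(l)=1-\hat q(l)+o(1),\quad1\le l\le M.
\end{equation}

We claim that $\mathcal L$ is invertible on $e^{-x}\mathcal B$ and that
\begin{equation}\label{inverse}
\|e^x\mathcal L^{-1}(e^{-x}g)\|_*\le C\|g\|_*.
\end{equation}
The operator multiplies $e^{-lx}$, $1\le l\le M$, by $\kappa+\hat K(l)$, which is bounded away from zero. On the remainder $g_M$ it acts as $\kappa+\mathcal K$, where $\mathcal Kf(x)=\int f(x+y)e^{-(M+1)y}K(y)dy$.

After multiplication by $e^{-(M+1)y}$, each of the first three terms of \eqref{kernel} has $L^1$-norm at most some fixed $\rho<1$, by \eqref{choice} and $\hat q(M+1)<1$. These terms oscillate with frequencies $0$, $-T$ and $T$. By the Riemann--Lebesgue lemma and dominated convergence, the convolution of two different ones tends to zero in $L^1$. So, in the supremum norm, $\mathcal K^J$ has norm at most $3\rho^J+o(1)$, which is below $1/2$ for a suitable fixed $J$. The Neumann series for $(\kappa+\mathcal K)^{-1}$ therefore converges, and its norm is at most $C$. Moreover, if $|f|\le w$, then
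\[
|\mathcal Kf|\le CT^{-1/2}+O(T^{-1}\log T)\le CT^{-1/2}.
\]
The identity $\kappa(\kappa+\mathcal K)^{-1}f=f-(\kappa+\mathcal K)^{-1}\mathcal Kf$ now proves \eqref{inverse}.

\emph{Step 4: the nonlinear term.} We show that
\begin{equation}\label{nonlin}
\|e^x\mathcal D\mathcal N\|_*\le C\varepsilon.
\end{equation}
Put $\Theta(\xi,y)=\Phi_j(\xi-\eta(y))\sigma(y)$, and let $\Theta_l$ be its $l$th partial derivative in $y$. As $\sigma$ vanishes at $0$ to order $r-1$, integration by parts gives, for $0\le l\le r$,
\[
(-1)^lI_j^{(l)}(x)=\int\Theta_l(\eta(x+y),y)\,dy+I\{l=r\}\,\Phi_j\big(\eta(x)-\eta(0)\big)\sigma^{(r-1)}(0).
\]
The last term has norm $O(\varepsilon^{j+1})=o(\varepsilon^{j+1}T^r)$. The integrand is a linear combination of products
\[
\Phi_j^{(d)}\big(\eta(x+y)-\eta(y)\big)\,\eta^{(l_1)}(y)\cdots\eta^{(l_d)}(y)\,\sigma^{(l_0)}(y),\qquad l_0+\cdots+l_d=l.
\]
By \eqref{eta} and the power series of $\Phi_j^{(d)}$, the first factor has norm at most $C(y)\varepsilon^{\max(j+1-d,0)}$. So each product has norm at most $C(y)\varepsilon^{j+1}T^le^{-2y}$, and
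\[
\|I_j^{(l)}\|\le C\varepsilon^{j+1}T^l,\qquad0\le l\le r.
\]

By the Leibniz rule, $e^x\mathcal D\mathcal N$ is a finite sum of terms
\[
\frac{\pi(e^{-x})\,I_j^{(l)}(x)}{(1-e^{-x})^{j+d}},\qquad j\ge1,\quad d\ge0,\quad d+l\le r,
\]
with fixed polynomials $\pi$. Expand $(1-e^{-x})^{-j-d}$ in powers of $e^{-x}$ up to degree $M-1$. Each term then takes the form \eqref{exp}, except that its remainder may have a pole at $0$. Its coefficients are at most $C\varepsilon^2T^r=C\varepsilon/T$. For $|x|\ge1/(2T)$, its remainder is at most
\[
C\varepsilon^{j+1}T^l(1+|x|^{-1})^{j+d}\le C\varepsilon^{j+1}T^{r+j}\,\frac{1+|x|^{-1}}T\le C\varepsilon w(x),
\]
because $\varepsilon^jT^{r+j}=T^{-r(j-1)}\le1$. The sum of the terms is holomorphic at $0$, since $I_j(x)=O(x^{j+1})$. The maximum modulus principle extends the bound for the sum to the disc $|x|<1/(2T)$, where $w\ge2/3$. This proves \eqref{nonlin}.

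\emph{Step 5: a fixed point.} Consider the map
\[
(a,\chi)\mapsto\Big(a+\overline{\kappa+\hat K(s)},\ (A\varepsilon)^{-1}\mathcal L^{-1}\mathcal D\mathcal N\Big).
\]
Its first component is $1+o(1)$, by \eqref{symbol}. Its second component $\chi_1$ is real on the real axis. By \eqref{inverse} and \eqref{nonlin}, $\|e^x\chi_1\|_*\le C_0$ with $C_0$ independent of $B$. For $B=C_0$ and large $T$, the map thus sends $\mathcal C$ into itself.

Give $\mathcal C$ the topology of convergence of $a$ and of the coefficients, together with locally uniform convergence of the remainder. Then $\mathcal C$ is convex and, by Montel's theorem, compact. Along a convergent sequence in $\mathcal C$, the numbers $\kappa$ converge and the kernels $K$ converge in $L^1$. The coefficients and the remainder of $e^x\mathcal D\mathcal N$ converge pointwise and boundedly. The Neumann series converges uniformly on $\mathcal C$, so the map is continuous, by dominated convergence and Vitali's theorem. By the Schauder--Tychonoff theorem it has a fixed point.

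At the fixed point $\kappa+\hat K(s)=0$, so $\mathcal L$ annihilates $e^{-sx}$ and $e^{-\bar sx}$. Hence $\mathcal L\varphi=A\varepsilon\mathcal L\chi=\mathcal D\mathcal N$, which is \eqref{target}. The hazard rate $1+\eta'$ is real analytic and equals $1+O(T^{-r})$. The oscillating terms in \eqref{ansatz} cannot be cancelled by $\chi$, which is a polynomial in $e^{-x}$ plus a function bounded by a multiple of $e^{-(M+1)x}$. So $\eta$ is not identically zero. As it tends to zero at infinity, $H$ is not linear.
\end{proof}

For $k=1$ there are also identities with unequal normalizing constants. The following theorem covers any two normalized spacings between consecutive order statistics of one sample, which is the case $r+N=r'+N'$.

\begin{theorem}\label{tnorm}
Let $1\le r<r'$ and $N>N'\ge1$. There are non-exponential distributions on $[0,\infty)$, with a continuous hazard rate arbitrarily close to $1$ uniformly on $[0,\infty)$, for which
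\[
N\,(X_{r+1:r+N}-X_{r:r+N})\eqd N'\,(X_{r'+1:r'+N'}-X_{r':r'+N'}).
\]
\end{theorem}

\begin{proof}
We keep the notation of the previous proof, with $c=N$, but now $p=p_r$. Thus $\mathcal D^*p=0$. Let $\theta=N/N'>1$, let $\tilde p$ be the density of $\sum_{l=N'+1}^{N'+r'}E_l/l$, and put
\[
\tilde\varphi=e^{-N'\eta}-1,\qquad\tilde\tau=e^{N'\eta}\tilde p(H)H'.
\]
By \eqref{surv}, the required identity reads
\[
\int(1+\varphi(x+y))\tau(y)dy=\int(1+\tilde\varphi(\theta x+y))\tilde\tau(y)dy,\qquad x\ge0.
\]
Both sides equal $1$ at $x=0$, so it suffices to solve this equation with the summands $1$ deleted. We apply $\mathcal D$ and integrate by parts. Since $r'>r$, there is no boundary term on the right, and we get
\[
\mathcal L\varphi=\mathcal R,\qquad\mathcal R(x)=\int\tilde\varphi(\theta x+y)\tilde K(y)dy,\qquad\tilde K=\prod_{l=N+1}^{N+r}\Big(1+\frac{\theta\partial}l\Big)\tilde\tau.
\]

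Fix $\delta_0,\rho\in(0,1)$ with $(1+\delta_0)(2/(1+\theta))^r<\rho$. We use \eqref{ansatz} with $|a-1|\le\delta_0$. Now $\chi$ ranges over the real functions in $C^{r+1}[0,\infty)$ with $\chi^{(r+1)}$ Lipschitz and
\[
|\chi^{(l)}(x)|\le M^{-1/2}T^le^{-\theta Mx},\qquad0\le l\le r+2,
\]
the last bound holding almost everywhere. We take $M$ large and then $T\ge T_0(M)$. The constants $C$ depend on neither.

We have $A\le CM^r$. The derivatives of order $l\le r+2$ of $\varphi$, $\eta$ and $\tilde\varphi$ are at most $CA\varepsilon T^le^{-Mx}$ in absolute value. As in Step 3, $\kappa=1+o(1)$ and \eqref{kernel} holds, now without the term $q$ and with
\[
K_1=-\frac{p\,\varepsilon\chi^{(r+1)}}{\hat p(2M)}+o(1)e^{-2y},\qquad\text{so that}\quad\int|K_1(y)|e^{-My}dy\le2M^{-1/2}.
\]
Hence $|\kappa+\hat K(s)-1+\bar a|\le3M^{-1/2}$.

In $L^1(e^{-\theta My}dy)$, each oscillating term of $K$ has norm $|a|\,\hat p((1+\theta)M)/\hat p(2M)$, which is below $\rho$ for large $M$. Fix $J$ with $2\rho^J<1/4$. As in Step 3, the $J$th convolution power of $K$ has norm below $1/2$ in this space when $M$ and $T$ are large. So $\mathcal L$ has an inverse of norm at most $C$ on the functions bounded by a multiple of $e^{-\theta Mx}$. This inverse is given by the Neumann series and commutes with differentiation.

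Next, $|\tilde K(y)|\le C+CA\tilde p(y)e^{-My}$ and $\tilde p(y)\le Cy^{r'-1}$. Therefore
\[
\int|\tilde K(y)|e^{-My}dy\le\frac CM,\qquad|\mathcal R^{(l)}(x)|\le\frac CM\,A\varepsilon T^le^{-\theta Mx},\quad0\le l\le r+2.
\]
It follows that, for large $M$, the map
\[
(a,\chi)\mapsto\Big(a+\overline{\kappa+\hat K(s)},\ (A\varepsilon)^{-1}\mathcal L^{-1}\mathcal R\Big)
\]
sends the set of candidates into itself. This set is convex. By the Arzel\`a--Ascoli theorem, it is compact under locally uniform convergence of the derivatives up to order $r+1$. The map is continuous by dominated convergence, so it has a fixed point, at which $\mathcal L\varphi=\mathcal R$.

The function $e^{Mx}\varphi(x)$ does not tend to zero, so $H$ is not linear. The hazard rate tends to $1$ uniformly as $T\to\infty$.
\end{proof}

\section{Application}

Let $X_1,\ldots,X_n$ be a sample from a continuous distribution on $[0,\infty)$, and consider testing exponentiality with unknown scale. Let $\omega_1$ and $\omega_2$ be the two sides of one of the above identities for order statistics, viewed as functions of $m$ arguments. Their V-empirical distribution functions are
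\[
G_n^{(l)}(t)=\frac1{n^m}\sum_{i_1,\ldots,i_m=1}^nI\{\omega_l(X_{i_1},\ldots,X_{i_m})\le t\},\qquad l=1,2.
\]
As in \cite[Example 1]{cmo}, we reject for large values of
\[
V_n(\widehat\lambda_n)=\int_0^\infty\big(G_n^{(1)}(t/\widehat\lambda_n)-G_n^{(2)}(t/\widehat\lambda_n)\big)^2e^{-t}dt.
\]
To avoid moment assumptions, we take $\widehat\lambda_n$ to be $\log2$ divided by the sample median.

Suppose that $\omega_1\eqd\omega_2$, and that the hazard rate is continuous with values in $[1/2,2]$. Then the three conditions of \cite[Theorem 2.1]{cmo} hold. First, the difference of the two indicators has mean zero for every value of the scale parameter. Second, $\widehat\lambda_n$ is an asymptotically linear estimator of its limit $\lambda$. Third,
\[
P\{t\le\omega_l(X_{i_1},\ldots,X_{i_m})\le t(1+d)\}\le Cd
\]
for all $t,d>0$ and all indices, because $\omega_l$ is a fixed multiple of an observation or of a difference of two observations. By that theorem, $nV_n(\widehat\lambda_n)$ has the same limiting distribution as the degenerate V-statistic $nV_n(\lambda)$, namely
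\begin{equation}\label{null}
nV_n(\widehat\lambda_n)\overset{D}{\to}\sum_{l\ge1}\upsilon_lZ_l^2.
\end{equation}
Here the $Z_l$ are independent standard normal variables and the $\upsilon_l$ are the eigenvalues, in $L^2(F)$, of the kernel $\int_0^\infty\ell(x,t)\ell(y,t)e^{-t}dt$. The function $\ell(\cdot,t)$ is $m$ times the first projection of the symmetrized kernel $I\{\lambda\omega_1>t\}-I\{\lambda\omega_2>t\}$.

\subsubsection*{Example 1}

Let $\omega_1=X_{j:m}-X_{i:m}$ and $\omega_2=X_{j-i:m-i}$. Under the null hypothesis we may take $\lambda=1$. Mixing a small mass at $x$ into the standard exponential law perturbs $H$ in the direction $\eta_x(t)=1-e^tI\{x>t\}$. Linearizing the two sides of \eqref{fe} gives
\[
\ell(x,t)=\psi(t)\big(\eta_x(t)-E\eta_x(t+W)+E\eta_x(W)\big),
\]
where $W$ is the $i$th order statistic of $m$ standard exponential variables. The function $\ell(\cdot,t)$ has a jump at $t$, so the limit in \eqref{null} is non-degenerate and provides asymptotic critical values.

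For every triple $(i,j,m)$, this test is consistent against every continuous non-exponential distribution on $[0,\infty)$. Indeed, by Theorem \ref{tchar} the continuous function
\[
D(t)=P\{\omega_1\le t\}-P\{\omega_2\le t\}
\]
is not identically zero. By the strong law for V-statistics and monotonicity, $G_n^{(1)}-G_n^{(2)}\to D$ uniformly, almost surely. Also, $\widehat\lambda_n$ eventually stays in a compact set $\Lambda\subset(0,\infty)$. Hence, almost surely,
\[
\liminf_{n\to\infty}V_n(\widehat\lambda_n)\ge\min_{\gamma\in\Lambda}\int_0^\infty D(t/\gamma)^2e^{-t}dt>0.
\]

\subsubsection*{Example 2}

When the location is unknown as well, it is natural to compare two spacings, since both are unaffected by a shift. Let $(\omega_1,\omega_2)$ be a pair from Theorem \ref{ttwo} or Theorem \ref{tnorm}, for instance
\[
\omega_1=2(X_{2:3}-X_{1:3}),\qquad\omega_2=X_{3:3}-X_{2:3}.
\]
These theorems give distributions with $\omega_1\eqd\omega_2$ that are neither exponential nor shifted exponential, and whose hazard rate is continuous with values in $[1/2,2]$. Under such an alternative \eqref{null} still holds, with its own eigenvalues. The limit gives positive probability to every interval $[0,u)$, $u>0$. So the probability that $nV_n(\widehat\lambda_n)$ exceeds a fixed positive critical value does not tend to one, and the test is not consistent against these alternatives.

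\end{document}
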